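# When does the separation of the centers control Gaussian networks with unequal widths?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhaskar proved that, at polynomial rates and under a tail condition, Gaussian networks whose centers are $1/m$ apart approximate no better than weighted polynomials of degree $m^2$. All neurons in his theorem have the same width. We determine what happens on the real line when each neuron has its own width in $[1,W]$. The role of $m$ is then taken by $\sigma=m\log(eW)$. For all $m,W\ge1$ and $1\le p\le\infty$, with any number of neurons, the best constant in the inequality $\|g'\|_p\le B\|g\|_p$ has exact order $\sigma$. Networks with fixed centers and widths reproduce all weighted polynomials of degree $c\sigma^2$ with relative error $O(e^{-c\sigma^2})$, and Mhaskar's equivalence theorem holds with $\sigma$ in place of $m$. Without a bound on the widths, the converse theorem fails in every dimension $s$: one can place a single Gaussian of width at least 1 at each point of $\mathbb Z^s$ so that the span is dense in $L^2(\mathbb R^s)$.

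## 1 Introduction

In [10], Mhaskar measured the cost of a Gaussian network $\sum a_k\exp(-|x-x_k|^2)$ by the reciprocal $m$ of the minimal separation among its centers. His converse theorem concerns functions whose norm outside $[-t,t]^s$ is $O(t^{-\beta})$. If such a function can be approximated in $L^2$ at the rate $m^{-\beta}$, then weighted polynomials of degree $m^2$ achieve the same rate. So do networks with fixed centers that depend linearly on the function.

In applications, the neurons often have different widths [4]. We ask how far the converse theorem extends to this case. Arbitrarily narrow neurons clearly destroy it, so we allow only neurons that are *wider* than those of [10]. Each of them is smoother than the standard Gaussian, and there is still only one neuron per center. One might expect nothing to change.

This expectation is false. A row of Gaussians produces a high frequency only together with a much larger alias at low frequencies. A second row of wider Gaussians, centered farther away, can cancel the alias, and the process can be repeated. We show that on the line each multiplication of the largest width by a fixed factor gains a fixed multiple of $m$ in resolution. We also show that no choice of centers, widths and coefficients gains more.

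For equal widths, Bernstein inequalities are known in terms of the separation [11] and, on the line, in terms of the number of neurons [6]. Free widths have been studied with the number of neurons as the cost. Hangelbroek and Ron [7] proved direct theorems, Darrow [5] found sharp rates for piecewise analytic functions, and Nielsen [14] disproved a proposed multivariate Bernstein inequality. We know of no earlier coefficient bound, Bernstein inequality or converse theorem for separated centers and unequal widths that is uniform in the number of neurons. The coefficient bounds in [10] rest on the translation invariant Gram matrix of a single kernel, which is not available here.

Several of our tools have earlier sources. That heat flow creates no sign changes goes back to Sturm (see [3]), and it was applied to Gaussians of unequal widths by Kalai, Moitra and Valiant [9]. We use a differential form of this principle, based on the Prüfer transformation. The kernel $E$ below is the Green's function familiar from inverse scattering for the heat operator [1]. Our energy estimate follows the pattern of Moser's logarithmic estimate [12]. Separating aliased frequencies by their decay under heat flow is the idea behind dynamical sampling [2], where each site is read at many times rather than once.

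Section 2 states the results. The converse theorem is proved in Section 3 and the direct theorem in Section 4. Section 5 constructs the complete system on the lattice.

## 2 Main Results

For $m,W\ge1$, let $\mathbb G_{m,W}$ be the class of all finite sums
$$g(x)=\sum_k a_k\exp\left(-\frac{(x-x_k)^2}{w_k^2}\right),\qquad x\in\mathbb R,$$
with real $a_k$ and $x_k$, where $1\le w_k\le W$ and $|x_j-x_k|\ge1/m$ for $j\ne k$. Put
$$\sigma=\sigma(m,W)=m\log(eW).$$
Let $\mathcal H_n$ be the space of functions $P(x)e^{-x^2/2}$, where $P$ is a real polynomial of degree at most $n$.

We write $\hat f(\xi)=\int f(x)e^{-ix\xi}dx$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Fix a smooth even function $\gamma$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let $S_\lambda$ be the Fourier multiplier with symbol $\gamma(\xi/\lambda)$. The letters $c,C$ denote positive absolute constants, whose values may change, unless another dependence is indicated.

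**Theorem 2.1.** *Let $m,W\ge1$ and $1\le p\le\infty$.*

(a) *Every $g\in\mathbb G_{m,W}$ satisfies $\big\|\big(a_ke^{-Cw_k^2\sigma^2}\big)_k\big\|_{\ell^p}\le\|g\|_p$.*

(b) *If $g\in\mathbb G_{m,W}$ and $\lambda\ge C\sigma$, then $\|g-S_\lambda g\|_p\le Ce^{-c\lambda^2}\|g\|_p$.*

(c) *We have*
$$c\,m\log(eW)\le\sup_{0\ne g\in\mathbb G_{m,W}}\frac{\|g'\|_p}{\|g\|_p}\le C\,m\log(eW).$$

The lower bound in (c) comes from the following construction.

**Theorem 2.2.** *Let $m,W\ge1$ and $n=\lfloor c\sigma^2\rfloor$. There is a linear map $T$ from $\mathcal H_n$ into $\mathbb G_{m,W}$, with centers and widths depending only on $m$ and $W$, such that*
$$\|F-TF\|_p\le Ce^{-c\sigma^2}\|F\|_p,\qquad F\in\mathcal H_n,\quad 1\le p\le\infty .$$

Together, these theorems identify the cost for which approximation is necessarily a linear process.

**Corollary 2.1.** *Let $m_j,W_j\ge1$ be such that $\sigma_j=\sigma(m_j,W_j)$ increases to infinity and $\sigma_{j+1}/\sigma_j$ is bounded. There are linear operators $L_j$ with values in $\mathbb G_{m_j,W_j}$ with the following property. For $\beta>0$, $1\le p\le\infty$ and real $f\in L^p(\mathbb R)$ (with $f\in C_0(\mathbb R)$ if $p=\infty$), the following statements are equivalent.*

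(a) $\|f\|_{L^p(|x|>t)}=O(t^{-\beta})$ *and* $\operatorname{dist}_p(f,\mathbb G_{m_j,W_j})=O(\sigma_j^{-\beta})$.

(b) $\operatorname{dist}_p(f,\mathcal H_n)=O(n^{-\beta/2})$.

(c) $\|f\|_{L^p(|x|>t)}=O(t^{-\beta})$ *and* $\|f-L_jf\|_p=O(\sigma_j^{-\beta})$.

Thus the univariate equivalence in [10] survives for widths in any fixed range $[1,W]$. With widths in $[1,m]$, the rate for the same functions improves to $(m\log m)^{-\beta}$. With the separation held fixed, it is $(\log W)^{-\beta}$.

For unbounded widths, the separation gives no information in any dimension.

**Theorem 2.3.** *For every $s\ge1$ there are numbers $w_k\ge1$, $k\in\mathbb Z^s$, such that the functions $\exp(-|x-k|^2/w_k^2)$, $k\in\mathbb Z^s$, span a dense subspace of $L^2(\mathbb R^s)$.*

Equivalently, a solution of the heat equation with $L^2$ initial data is determined by one reading at each lattice point $k$, taken at time $w_k^2/4$. We do not determine the analogue of $\sigma$ for $s\ge2$.

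## 3 Proof of the converse theorem

### 3.1 Ideas behind the proof

Let $G_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$, so that $\hat G_t(\xi)=e^{-t\xi^2}$. After dilating by $m$ and renormalizing the coefficients, a network becomes
$$g=\sum_ka_kG_{t_k}(\cdot-x_k),\qquad |x_j-x_k|\ge1,\qquad t_-\le t_k\le t_+, \tag{3.1}$$
where $t_k=m^2w_k^2/4$, $t_-=m^2/4$ and $t_+=W^2t_-$. We regard $g$ as the temperature produced by point sources released at the times $-t_k$.

Near a large frequency $\nu$, the complex amplitude of this temperature behaves like a meromorphic function of space and rescaled time, with a pole at each source. It is not analytic, but its Jacobian is nonnegative. Since the centers are separated, a square of side $R$ contains $O(R)$ poles. An energy estimate then shows that the amplitude exceeds $e^{-CR}$ on most of the square, as the first main theorem of Nevanlinna theory would suggest.

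This bounds the largest of the numbers $|a_k|e^{-\nu^2t_k}$. As $\nu$ varies, the bound becomes a differential inequality, whose solution produces the factor $\log(eW)$.

### 3.2 A kernel and its amplitude

For $\nu\ge1$, consider real solutions of
$$\psi_y=\frac{\psi_{xx}+\nu^2\psi}{2\nu}. \tag{3.2}$$
This is the heat equation for $e^{-\nu y/2}\psi$ in the time variable $y/2\nu$. Define the amplitude
$$\Psi=\mathcal A\psi=e^{-i\nu x}(\psi-i\psi_x/\nu),$$
so that $\psi=\operatorname{Re}(e^{i\nu x}\Psi)$. Direct calculation gives $\Psi_x=-2ie^{-i\nu x}\psi_y$ and $\Psi_y=e^{-i\nu x}(\psi_y-i\psi_{xy}/\nu)$. Also, $e^{i\nu x}\Psi$ solves (3.2). Hence
$$\Psi_y=i\Psi_x+\frac{\Psi_{xx}}{2\nu},\qquad \operatorname{Jac}\Psi=\operatorname{Im}(\overline{\Psi_x}\Psi_y)=\tfrac12|\Psi_x|^2. \tag{3.3}$$

Let $\vartheta(\xi)=(\xi^2-\nu^2)/2\nu$. Away from the origin, put
$$E(x,y)=\mathbf 1_{y>0}\,e^{\nu y/2}G_{y/2\nu}(x)-\frac1{2\pi}\int_{-\nu}^{\nu}e^{ix\xi-y\vartheta(\xi)}d\xi,\qquad K=\partial_y^3E .$$
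Both are smooth real solutions of (3.2) there. For $y>0$,
$$K(x,y)=-\frac1{2\pi}\int_{|\xi|>\nu}\vartheta(\xi)^3e^{ix\xi-y\vartheta(\xi)}d\xi. \tag{3.4}$$

**Lemma 3.1.**

(a) *We have $|\mathcal AK(x,y)|\le C(x^{-4}+x^{-8})$. If $y\ge1$, then $|\mathcal AK(x,y)|\le C\langle x\rangle^{-4}$.*

(b) *As $\nu\to\infty$, $\mathcal AK\to-6\pi^{-1}(y-ix)^{-4}$ locally uniformly in $y>0$.*

(c) *For fixed $\nu$, each derivative of $K$ is bounded outside any neighborhood of the origin.*

*Proof.* The Fourier transform of $E$ in both variables is $1/(i\omega+\vartheta(\xi))$. Inverting first in $\xi$, we obtain for $x\ne0$
$$K(x,y)=\frac1{2\pi}\int_{\mathbb R}(i\omega)^3\,\frac\nu\mu\, e^{i\omega y-\mu|x|}d\omega,\qquad \mu^2=2i\nu\omega-\nu^2,\quad\operatorname{Re}\mu>0 .$$
Here $\nu\le|\mu|\le\nu\sqrt{1+2|\omega|}$ and $\operatorname{Re}\mu\,|\operatorname{Im}\mu|=\nu|\omega|$. Therefore $\operatorname{Re}\mu\ge|\omega|/\sqrt{1+2|\omega|}$, which gives the first bound in (a).

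For $y>0$, substituting $\xi=\sqrt{\nu^2+2\nu\vartheta}$ in (3.4) gives
$$\mathcal AK=-\frac{e^{-i\nu x}}{\pi}\int_0^\infty\vartheta^3e^{-y\vartheta}\Big(\frac\nu\xi\cos x\xi+i\sin x\xi\Big)d\vartheta .$$
This is at most $Cy^{-4}$ in modulus, which completes (a). Part (b) follows because $\xi-\nu\to\vartheta$ and $\nu/\xi\to1$. Part (c) follows from the $\omega$-integral when $x$ is bounded away from zero. When $y$ is bounded away from zero, it follows from (3.4) for $y>0$ and from the definition of $E$ for $y<0$. □

### 3.3 A lower bound for potentials

Let $z_k=(x_k,y_k)$ be finitely many points with $z_0=(0,0)$ and $|x_j-x_k|\ge1$ for $j\ne k$. Let $b_k$ be nonzero real numbers with $b_0=1$ and $|b_k|\le2\langle x_k\rangle^2$. In this subsection,
$$\psi=\sum_kb_kK(\cdot-z_k),\qquad\Psi=\mathcal A\psi,\qquad Q_R=[-R,R]^2 .$$

**Proposition 3.1.** *There are absolute constants $M$ and $\nu_0$ such that, for $\nu\ge\nu_0$ and $R=1,2,4,\dots$, the inequality $|\Psi|>e^{-MR}$ holds on at least $7/8$ of the area of $Q_R$.*

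We shall use the inequality $\langle u+v\rangle^2\le2\langle u\rangle^2\langle v\rangle^2$. Together with Lemma 3.1(a), it gives
$$|\Psi(x,y)|\le C\langle x\rangle^2d(x)^{-8},\qquad d(x)=\min\big(1,\min_k|x-x_k|\big). \tag{3.5}$$
The first lemma says that each source acts as a pole of order at most four.

**Lemma 3.2.** *Let $Q$ be a closed rectangle that contains $z_k$ in its interior and contains no other source. For almost every $\zeta\in\mathbb C$, the winding number of $\Psi(\partial Q)$ about $\zeta$ is at least $-4$.*

*Proof.* Near $z_k$, the function $\psi^\zeta=\psi-\operatorname{Re}(\zeta e^{i\nu x})$ is the sum of a smooth function $\psi_0$ and a singular term. In coordinates centered at $z_k$, the singular term is
$$b_k\mathbf 1_{y>0}\,\partial_y^3\big(e^{\nu y/2}G_{y/2\nu}(x)\big).$$

Consider rectangles $Q'=[-r,r]\times[-2\nu\tau,2\nu\tau]\subset Q$ with $r,\tau$ rational. By Sard's theorem, we may discard a null set and assume three things: $\zeta$ is a regular value of $\Psi$; it lies neither on $\Psi(\partial Q)$ nor on any $\Psi(\partial Q')$; and $\psi_0(0,0)\ne0$. Since $\operatorname{Jac}\Psi\ge0$, the winding number for $Q$ is at least that for $Q'$.

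Choose $r$ so small that $\psi_0\ne0$ on $[-r,r]^2$. For small $\tau$, the function $\psi^\zeta$ can vanish on $\partial Q'$ only on the top side. There, with $v=x/\sqrt\tau$, the singular term is a nonzero multiple of
$$(\partial_v^2+\nu^2\tau)^3e^{-v^2/4}=p_\tau(v)e^{-v^2/4},$$
where $p_\tau$ has degree 6 and leading coefficient $2^{-6}$. The critical points of $\psi^\zeta/\psi_0$ on the top side are therefore the zeros of
$$p_\tau'(v)-\tfrac v2\,p_\tau(v)-\sqrt\tau\,p_\tau(v)\,\frac{\partial_x\psi_0}{\psi_0}(\sqrt\tau v,2\nu\tau).$$
For small $\tau$, this function has no zeros outside a fixed interval $|v|\le v_0$, because its term of degree 7 dominates. On that interval its seventh derivative is $-7!\,2^{-7}+O(\sqrt\tau)\neq0$. It thus has at most 7 zeros, and $\psi^\zeta$ has at most 8 zeros on $\partial Q'$.

Finally, $\psi^\zeta$ is the real part of $e^{i\nu x}(\Psi-\zeta)$. This closed curve meets the imaginary axis at most 8 times, so its winding number about 0 is at least $-4$. The factor $e^{i\nu x}$ has winding number zero. □

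For $R\ge1$ and $M\ge16$, put $\alpha=1/(MR)$, $\kappa=e^{-2MR}$, and
$$\rho=(|\Psi|^2+\kappa)^{1/2},\qquad H=\frac{\rho^\alpha}{1+\rho^\alpha},\qquad h=H(1-H),\qquad D=\frac{|\Psi_x|}{\rho}.$$
We also regard $\rho$, $H$ and $h$ as functions of the value $\zeta=\Psi$.

**Lemma 3.3.** *For every $\varepsilon>0$ there are $M\ge16$ and $\nu_0\ge M$, depending only on $\varepsilon$, such that*
$$\alpha^2\iint_{Q_R}hD^2\le\varepsilon\qquad(R\ge1,\ \nu\ge\nu_0).$$

*Proof.* On the $\zeta$-plane, consider the smooth 1-form $\Omega=H\rho^{-2}\operatorname{Im}(\bar\zeta\,d\zeta)$. The form $d\Omega$ has density
$$\frac{\alpha h|\zeta|^2+2\kappa H}{\rho^4}\ge\frac{\alpha h}{\rho^2}$$
and total mass $2\pi$. By (3.3),
$$\Psi^*d\Omega\ge\tfrac12\alpha hD^2\,dx\wedge dy. \tag{3.6}$$
The integral of $\Omega$ over a closed curve equals the integral of the winding number against $d\Omega$. Hence Lemma 3.2 gives
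$$\oint_{\partial Q}\Psi^*\Omega\ge-8\pi \tag{3.7}$$
for every small rectangle $Q$ around a source.

We next choose a cutoff. For $0<\delta<1$ and $L\ge1$, let
$$\Theta(z)=\langle z\rangle^{-\delta}\langle z/L\rangle^{-4},\qquad\Gamma(z)=\delta\langle z\rangle^{-1}+(L+|z|)^{-1}.$$
Then $|\nabla\Theta|+|\nabla^2\Theta|\le C\Gamma\Theta$.

Choose smooth functions $\phi_1,\phi_2$ with $|\phi_i(u)-u|\le1$ and $|\phi_1'|+|\phi_1''|+|\phi_2'|\le C$. Require $\phi_1$ to be constant on each interval $[x_k-\frac14,x_k+\frac14]$, and $\phi_2$ to be constant near each $y_k$. Put
$$\chi(x,y)=\Theta\big(\phi_1(x)/R,\ \phi_2(y)/R\big),\qquad\Gamma_R(z)=R^{-1}\Gamma(z/R).$$
Then $\chi$ is comparable to $\Theta(z/R)$ and is constant near each source. Moreover,
$$|\nabla\chi|+|\chi_{xx}|\le C\Gamma_R\chi,\qquad\sum_k\chi(z_k)\le CLR .$$

Apply Stokes' theorem to $\chi\Psi^*\Omega$ outside small rectangles around the sources, on which $\chi$ is constant. By Lemma 3.1(c), the integrals over this region converge and there is no contribution from infinity. Write $I=\alpha\iint\chi hD^2$, taken over the same region. Then (3.6) and (3.7) give
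$$\tfrac12I\le CLR+\Big|\iint d\chi\wedge\Psi^*\Omega\Big|. \tag{3.8}$$

Let $q=\operatorname{Im}(\bar\Psi\Psi_x)$ and $f=H\rho^{-2}$. By (3.3),
$$\Psi^*\Omega=fq\,dx+f\big(\operatorname{Re}(\bar\Psi\Psi_x)+q_x/2\nu\big)\,dy .$$
We have $|\bar\Psi\Psi_x|\le\rho^2D$ and $|f_x|\le2fD$. Integrating the term containing $q_x$ by parts in $x$, we get
$$\Big|\iint d\chi\wedge\Psi^*\Omega\Big|\le C\iint\Gamma_R\chi HD+\frac1\nu\iint|\chi_x|HD^2. \tag{3.9}$$

Where $\chi_x\ne0$, we have $d(x)\ge1/4$, so (3.5) gives $H=h(1+\rho^\alpha)\le Ch\langle x\rangle^{2\alpha}$. Also $\Gamma_R\le C/(R+|x|)$ and $R^{2\alpha}\le C$. Thus the last term of (3.9) is at most
$$\frac{C}{\nu R}\iint\chi hD^2=\frac{CM}{\nu}I .$$
This is at most $I/8$ if $\nu\ge CM$.

Since $H^2/h=\rho^\alpha$, the first term on the right of (3.9) is at most $I/8+C\alpha^{-1}\iint\Gamma_R^2\chi\rho^\alpha$. Therefore (3.8) yields
$$\alpha I\le CL/M+C\iint\Gamma_R^2\chi\rho^\alpha .$$

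Suppose that $M\ge16/\delta$. By (3.5), the integral of $\rho^\alpha$ over a horizontal unit segment through $z=(x,y)$ is at most $C\langle x\rangle^{2\alpha}\le C\langle z/R\rangle^{\delta/2}$. Hence
$$\iint\Gamma_R^2\chi\rho^\alpha\le C\iint\Gamma(z)^2\langle z\rangle^{-\delta/2}dz\le C\big(\delta+\delta^{-1}L^{-\delta/2}\big).$$
Choose $\delta$ small, then $L$ large, then $M$ large, and finally $\nu_0\ge CM$. Since $\chi\ge c$ on $Q_R$, the lemma follows on shrinking the rectangles. □

*Proof of Proposition 3.1.* For $|x|\le1/2$, the sources other than $z_0$ contribute at most $C$ to $|\Psi|$. By Lemma 3.1(b), there is an absolute constant $r_0\in(0,1/2)$ such that $|\Psi|\ge1$ on $[0,r_0]\times[r_0,2r_0]$ for all large $\nu$. This square occupies the proportion $c_0=r_0^2/4$ of $Q_1$.

We show next that $H$ is nearly constant on $Q_R$. As a function of $\zeta$, it satisfies $|\nabla H|\le\alpha h/\rho$ and $|\nabla^2H|\le C\alpha h/\rho^2$. By (3.3), away from the sources,
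$$|H_x|\le\alpha hD,\qquad\Big|H_y-\frac{H_{xx}}{2\nu}\Big|\le\alpha hD+\frac C\nu\,\alpha hD^2 .$$

Let $\bar H(y)$ be the mean of $H(\cdot,y)$ against a fixed smooth probability density on $[-1,1]$, dilated to $[-R,R]$. This function is continuous, because $H$ is bounded, and it is smooth except at the points $y_k$. One integration by parts, the Cauchy–Schwarz inequality and Lemma 3.3 give
$$\int_{-R}^R|\bar H'|\le\frac CR\iint_{Q_R}\Big(\alpha hD+\frac{\alpha hD^2}{\nu}\Big)\le C\sqrt\varepsilon+\frac{CM\varepsilon}{\nu}\le C\sqrt\varepsilon\qquad(\varepsilon\le1).$$
Also $|H(x,y)-\bar H(y)|\le\int_{-R}^R|H_x(u,y)|\,du$ for $|x|\le R$ and almost every $y$. Consequently,
$$\frac1{|Q_R|}\iint_{Q_R}|H-\bar H(0)|\le C\sqrt\varepsilon .$$

Fix $\varepsilon$ so that the right side is less than $c_0/10$. We have $H>0.377$ where $|\Psi|\ge e^{-MR/2}$, and $H<0.274$ where $|\Psi|\le e^{-MR}$. These two sets therefore cannot both occupy a proportion $c_0$ or more of $Q_R$.

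The first set does occupy such a proportion when $R=1$. If it does so for some $R$, then $|\Psi|>e^{-MR}$ on at least $1-c_0\ge7/8$ of $Q_R$. That is at least $7/32\ge c_0$ of $Q_{2R}$, so the first set occupies a proportion at least $c_0$ at the scale $2R$. The proposition follows by induction. □

### 3.4 The coefficient inequality

Put $g^*(x)=\int|g(u)|\langle x-u\rangle^{-2}du$. Then
$$\|g^*\|_p\le\pi\|g\|_p,\qquad g^*(x)\le2\langle x-x'\rangle^2g^*(x').$$

**Proposition 3.2.** *For $g$ as in (3.1) and every $k$,*
$$|a_k|\le\exp\big(Ct_k\log^2(eW)\big)\,g^*(x_k).$$

*Proof.* We may assume that all $a_k\ne0$. Distinct Gaussians are linearly independent, so $g^*>0$. Fix $x_*\in\mathbb R$ and define
$$F(\nu)=\max_k\,\log\frac{|a_k|e^{-\nu^2t_k}}{2\langle x_k-x_*\rangle^2g^*(x_*)} .$$

Let $\nu\ge\nu_0$, and label the terms so that the maximum is attained at $k=0$. Put
$$B=a_0e^{-\nu^2t_0},\qquad b_k=a_ke^{-\nu^2t_k}/B,\qquad z_k=\big(x_k-x_0,\ 2\nu(t_0-t_k)\big).$$
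Then $b_0=1$ and $|b_k|\le2\langle x_k-x_0\rangle^2$, so Proposition 3.1 applies. For $y>2\nu t_0$, formula (3.4) shows that
$$B\psi(x,y)=\int K(x+x_0-u,\ y-2\nu t_0)\,g(u)\,du .$$

Choose a power of two $R$ with $4\nu t_0+2\le R\le C\nu t_0$. By Proposition 3.1, the top quarter of $Q_R$ contains a point $(x,y)$ where $|\Psi|>e^{-MR}$. At this point $y-2\nu t_0\ge1$. Lemma 3.1(a) now gives
$$|B|e^{-MR}\le Cg^*(x+x_0)\le CR^2\langle x_0-x_*\rangle^2g^*(x_*).$$
Hence $F(\nu)\le C_1\nu t_0$ for an absolute constant $C_1\ge1$.

The function $F$ is locally Lipschitz. Wherever it is differentiable, $F'(\nu)=-2\nu t_0$, where $0$ is a maximizing index for that $\nu$. We have thus proved that
$$F(\nu)\le-\tfrac12C_1F'(\nu)\quad\text{for almost every }\nu\ge\nu_0,\qquad F(\nu_0)\le C_1\nu_0t_+ .$$
So $F(\nu)e^{2\nu/C_1}$ is nonincreasing. At
$$\nu_1=\nu_0+\tfrac12C_1\log(C_1\nu_0W^2)$$
we obtain $F(\nu_1)\le t_-$. Taking $x_*=x_k$ gives $|a_k|\le2e^{t_-+\nu_1^2t_k}g^*(x_k)$. Since $t_k\ge t_-\ge1/4$, this proves the proposition. □

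### 3.5 Proof of the upper bounds in Theorem 2.1

The function $g^*$ varies by a bounded factor on unit intervals, so $\|(g^*(x_k))_k\|_{\ell^p}\le C\|g\|_p$. Part (a) follows from Proposition 3.2 on undoing the dilation. The resulting factor $Cm^{1/p}$ is absorbed by the exponential.

For $t\ge1/4$ and $\lambda\ge1$, the function $r_t=G_t-S_\lambda G_t$ has Fourier transform $(1-\gamma(\xi/\lambda))e^{-t\xi^2}$. Two integrations by parts give
$$|r_t(x)|+|r_t'(x)|\le Ce^{-t\lambda^2/8}\langle x\rangle^{-2}.$$
If $\lambda\ge C\log(eW)$, Proposition 3.2 therefore implies
$$|g-S_\lambda g|(x)+|(g-S_\lambda g)'|(x)\le Ce^{-t_-\lambda^2/16}\sum_k\frac{g^*(x_k)}{\langle x-x_k\rangle^2}\le Ce^{-t_-\lambda^2/16}g^*(x).$$
Undoing the dilation replaces $\lambda$ by $\lambda/m$ and proves (b). Since $\|(S_\lambda g)'\|_p\le C\lambda\|g\|_p$, the upper bound in (c) also follows. □

## 4 Proof of the direct theorem

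We continue to work with centers at least 1 apart. Complex coefficients are allowed during the construction, and we take real parts at the end.

For $\lambda\ge0$ and $t\ge1$, put
$$v_{\lambda,t}(\xi)=\langle\xi\rangle^{-2}\exp\big(t(\lambda^2-\xi^2)_+\big).$$
If $\hat f$ is entire, let $[f]_{\lambda,t}$ be the least $N\in[0,\infty]$ such that
$$|\hat f(\xi)|\le Nv_{\lambda,t}(\xi),\qquad|\hat f(\xi+iy)|\le Ne^{t(\lambda+1)}v_{\lambda,t}(\xi)\qquad(\xi\in\mathbb R,\ |y|\le1).$$
This norm tolerates large errors at frequencies below $\lambda$. The next lemma shows that one row of Gaussians lowers this threshold by a fixed amount. The row leaves a gap around the origin for the rows used earlier.

**Lemma 4.1.** *There are absolute constants $\eta\in(0,1/20)$ and $t_*\ge1$ with the following property. Put $B=10/\eta^2$ and $A=10B/\eta$. For $\lambda\ge0$, $t\ge t_*$ and $n=t(\lambda+1)$, there are a spacing $h\ge1$ and a linear map*
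$$f\mapsto g=\sum_{x\in h\mathbb Z,\ \eta n<|x|\le4Bn}a_xG_t(\cdot-x)$$
*such that $[f-g]_{\lambda,At}\le2[f]_{\lambda+\eta,t}$ whenever the right side is finite.*

*Proof.* Assume that $[f]_{\lambda+\eta,t}=1$. Write $d(\xi)=\big||\xi|-\lambda\big|$ and $d_1=(d-2\eta)_+$.

*Localization.* Let $\varphi(\xi)=(Bn/\pi)^{1/2}e^{-Bn\xi^2}$ and $\chi=\mathbf 1_{\{d\le2\eta\}}*\varphi$. Then
$$0\le\chi\le e^{-Bnd_1^2},\qquad 0\le1-\chi\le e^{-10n}\ \text{ where }d\le\eta,\qquad|\chi(\xi+iy)|\le e^{Bny^2}\chi(\xi).$$
Put $\Phi(\xi)=\chi(\xi)\hat f(\xi)e^{t(\xi^2-\lambda^2)}$. Since $\max(|\xi|,\lambda+\eta)\le\lambda+2\eta+d_1$, we have
$$t\big(\max(|\xi|,\lambda+\eta)^2-\lambda^2\big)\le n\big(6\eta+(2+1/\eta)d_1^2\big).$$
Consequently,
$$|\Phi(\xi)|\le\exp\big(n(6\eta-Bd_1^2/2)\big). \tag{4.1}$$
For $|y|\le1$, the same bound holds for $\Phi(\xi+iy)$ with an extra factor $e^{(B+2)n}$.

*Periodization.* If $\lambda\le1$, take $h=1$. Otherwise choose $h\in[1,1+\pi]$ with $h\lambda\in\pi/2+\pi\mathbb Z$. Let $\ell=2\pi/h$. In both cases $d\ge0.3$ at the points $\ell/2+j\ell$, $j\in\mathbb Z$, and at the points $\pm\lambda+j\ell$, $j\ne0$. Put
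$$U=\{d\le0.1\},\qquad I=[\ell/2-0.1,\ \ell/2+0.1]+\ell\mathbb Z .$$
Then $\operatorname{dist}(U,I)\ge0.1$, and $d_1\ge0.1$ on $U+j\ell$ for $j\ne0$. Let
$$P_0(\xi)=\sum_j\Phi(\xi+j\ell)=\sum_{x\in h\mathbb Z}c_xe^{-ix\xi}.$$
By (4.1), $|P_0|\le Ce^{6\eta n}$ on $\mathbb R$ and $|P_0-\Phi|\le Ce^{-n}$ on $U$. The bound in the strip gives $|c_x|\le Ce^{(B+3)n-|x|}$.

*The gap.* We use the Remez–Turán inequality (see [13]). A trigonometric polynomial $q$ of degree at most $N$ satisfies $\int|q|^2\le Ce^{CN}\int_I|q|^2$, where both integrals are restricted to one period. The constants are absolute because $I$ occupies a fraction of the period that is bounded below.

It follows that there is a unique $q$ with frequencies $x\in h\mathbb Z$, $|x|\le\eta n$, for which $q\mathbf 1_I$ has Fourier coefficients $c_xe^{x^2/4Bn}$ at these frequencies. Moreover, $\|q\|_\infty\le Ce^{C_2\eta n}$, where $C_2\ge6$ does not depend on $\eta$. Fix $\eta$ so that $C_2\eta\le1/200$.

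The periodic function $P_1=(q\mathbf 1_I)*\varphi$ has the coefficients $c_x$ for $|x|\le\eta n$. It is bounded by $Ce^{n/200}$ on $\mathbb R$ and by $Ce^{-n}$ on $U$. Its coefficients with $|x|>4Bn$ are at most $Ce^{n/200-|x|}$.

Let $P$ be the part of $P_0-P_1$ with frequencies $|x|\le4Bn$. It has no frequencies with $|x|\le\eta n$, and
$$|P-\Phi|\le Ce^{-n}\ \text{ on }U,\qquad|P-\Phi|\le Ce^{n/200}\ \text{ on }\mathbb R. \tag{4.2}$$
Define $g$ by $\hat g=Pe^{t(\lambda^2-\xi^2)}$. It has the required form and depends linearly on $f$.

*The error.* We have
$$\hat f-\hat g=(1-\chi)\hat f-(P-\Phi)e^{t(\lambda^2-\xi^2)}. \tag{4.3}$$
The first term is at most $v_{\lambda,At}$ in modulus. For $|\xi|\ge\lambda+\eta$ this is immediate. Elsewhere we use $v_{\lambda+\eta,t}\le e^{2\eta n}v_{\lambda,t}$. If $d\le\eta$, the extra factor is absorbed by $1-\chi$. If $|\xi|\le\lambda-\eta$, it is absorbed because
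$$(A-1)t(\lambda^2-\xi^2)\ge(A-1)\eta^2n/2\ge2\eta n .$$

Now divide the second term of (4.3) by $v_{\lambda,At}$. On $U$, the quotient is at most $C\langle\xi\rangle^2e^{-n}$. Outside $U$ we have $t|\xi^2-\lambda^2|\ge nd/11$ and $n/200\le nd/20$. By (4.2), the quotient there is at most $C\langle\xi\rangle^2e^{-nd/25}$. Since $\langle\xi\rangle\le n+d$, both bounds are at most 1 when $t_*$ is large.

Finally, let $|y|\le1$. Then $|\hat f(\xi+iy)|\le e^{3n}v_{\lambda,t}(\xi)$. Summing the terms of $P$ gives $|\hat g(\xi+iy)|\le e^{5Bn}v_{\lambda,t}(\xi)$ for large $t_*$. Each is at most $e^{An}v_{\lambda,At}(\xi)$, as required. □

We need one estimate for the orthonormal Hermite functions $\mathfrak h_k$. Their generating function is
$$e^{2zu-u^2-z^2/2}=\pi^{1/4}\sum_{k\ge0}\mathfrak h_k(z)\frac{(\sqrt2u)^k}{\sqrt{k!}}. \tag{4.4}$$
Cauchy's estimate on $|u|=\sqrt k$ gives $|\mathfrak h_k(\xi+iy)|\le e^{5k-\xi^2/4+y^2}$. We also have $\hat{\mathfrak h}_k=\sqrt{2\pi}(-i)^k\mathfrak h_k$. Estimating Hermite coefficients by Hölder's inequality, we obtain
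$$|F(\xi+iy)|+|\hat F(\xi+iy)|\le Ce^{10n-\xi^2/4+y^2}\|F\|_p,\qquad F\in\mathcal H_n. \tag{4.5}$$

*Proof of Theorem 2.2.* If $\sigma$ is bounded, take $T=0$. If $W$ is bounded, the assertion follows from [10, Proposition 4.1 and the remark after it]. That result gives a linear map from $\mathcal H_n$ to networks of width 1 with fixed centers at least $c/\sqrt n$ apart, with relative $L^p$ error at most $Ce^{-cn}$. We may therefore assume that $W$ is large.

Let $J$ be the largest integer with $4t_*A^{J-1}\le W^2$. It is comparable to $\log(eW)$. Put
$$t_j=A^jt_*m^2,\qquad\lambda_j=\eta(J-1-j),\qquad n_j=t_j(\lambda_j+1).$$
Start with $f(x)=F(x/m)$. For $j=0,\dots,J-1$, apply Lemma 4.1 with parameters $\lambda_j,t_j$ to the current residual, and let $g$ be the sum of the resulting rows.

Since $\eta n_{j+1}\ge\eta An_j/2\ge4Bn_j+1$, all centers of $g$ are at least 1 apart. In the original variable the widths are $2\sqrt{t_j}/m\in[1,W]$. Thus $TF(x)=\operatorname{Re}g(mx)$ belongs to $\mathbb G_{m,W}$, and
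$$[f-g]_{0,t_J}\le2^J[f]_{\eta J,t_0}.$$

Fourier inversion on the lines $\operatorname{Im}\xi=0,\pm1$ gives
$$|(f-g)(x)|\le C[f-g]_{0,t_J}\min(1,e^{t_J-|x|}).$$
Hence $\|f-g\|_p\le Ct_J[f-g]_{0,t_J}$. Since $t_0\ge m^2$, estimate (4.5) gives
$$[f]_{\eta J,t_0}\le Cm\,e^{10n-m^2\eta^2J^2/8}\|F\|_p .$$
Altogether,
$$\|F-TF\|_p\le Cm^3(2A)^Je^{10n-m^2\eta^2J^2/8}\|F\|_p .$$
This is at most $Ce^{-c\sigma^2}\|F\|_p$ when $n\le c\sigma^2$. □

*Proof of the lower bound in Theorem 2.1(c).* For bounded $\sigma$, a single Gaussian suffices. Otherwise let $n$ be as in Theorem 2.2, and put
$$\lambda=e^{-7}\sqrt n,\qquad f(x)=e^{-x^2/2}\cos\lambda x .$$
Formula (4.4) with $u=i\lambda/2$, together with $\|\mathfrak h_k\|_p\le Ce^{5k}$, shows that $\operatorname{dist}_p(f,\mathcal H_n)\le Ce^{-n}$. By Theorem 2.2, some $g\in\mathbb G_{m,W}$ satisfies $\|f-g\|_p\le Ce^{-c\sigma^2}$.

We have $\|f(\cdot+\pi/\lambda)-f\|_p\ge\|f\|_p\ge c$. Therefore, for large $\sigma$,
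$$\frac\pi\lambda\|g'\|_p\ge\|g(\cdot+\pi/\lambda)-g\|_p\ge\tfrac12\|g\|_p .\qquad\square$$

*Proof of Corollary 2.1.* Constants in this proof may depend on the data of the corollary. We use two facts recorded in [10, Section 5 and Theorem A.1].

First, there are linear operators $V_n$ with values in $\mathcal H_n$, independent of $p$, such that $\|f-V_nf\|_p\le C\operatorname{dist}_p(f,\mathcal H_{n/2})$.

Second, by Freud's theorem [8], for any integer $r>\beta$ statement (b) is equivalent to
$$\sum_{i=0}^r\ \sup_{|h|\le\delta}\|q_\delta^{\,r-i}\Delta_h^if\|_p=O(\delta^\beta). \tag{4.6}$$
Here $\Delta_h^i$ is the forward difference of order $i$, and $q_\delta(x)$ equals $\delta\langle x\rangle$ for $|x|\le1/\delta$ and 1 otherwise.

Let $L_j=TV_n$, where $T$ and $n$ are given by Theorem 2.2 for $m_j,W_j$. If (b) holds, then $\|f-L_jf\|_p=O(\sigma_j^{-\beta})$. The tail estimate follows by applying (4.5) to $V_nf$ with $n=\lfloor t^2/100\rfloor$. Thus (b) implies (c), and (c) clearly implies (a).

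Assume (a). By Theorem 2.1(b), $f$ lies within $O(\sigma_j^{-\beta})$ of a function with spectrum in $[-C\sigma_j,C\sigma_j]$. Since $\sigma_{j+1}/\sigma_j$ is bounded, Bernstein's classical inverse theorem gives $\|\Delta_h^if\|_p=O(|h|^\beta)$ for every integer $i>\beta$.

Take $r>2\beta$. The terms of (4.6) with $i>\beta$ are then $O(\delta^\beta)$. In the remaining terms, $r-i>\beta$. For $\delta\le1$ they are at most $C\|q_\delta^{\,r-i}f\|_p$, which is $O(\delta^\beta)$ by the tail estimate on dyadic shells. This proves (b). □

## 5 A complete system on the lattice

*Proof of Theorem 2.3.* It suffices to work with complex-valued functions. Let $\mathcal S$ consist of the functions $f\in L^2(\mathbb R^s)$ with the following property. For every finite $X\subset\mathbb Z^s$, the function $f$ is a limit of networks with widths at least 1 and distinct centers in $\mathbb Z^s\setminus X$.

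The set $\mathcal S$ is closed. It is also a linear subspace: to approximate a sum, approximate the first summand, and then approximate the second while avoiding the centers already used. We show that $\mathcal S=L^2(\mathbb R^s)$.

For $j\ge0$, let $Z_j$ be the set of $\xi$ such that no $k\in\mathbb Z^s\setminus\{0\}$ satisfies $|\xi+2\pi k|=|\xi|$, and exactly $j$ of them satisfy $|\xi+2\pi k|<|\xi|$. These are the Brillouin zones. They are open and cover $\mathbb R^s$ up to a null set. For almost every $\xi\in Z_j$, each shorter translate $\xi+2\pi k$ lies in a zone of smaller index.

Suppose that $\mathcal S$ contains every function whose Fourier transform vanishes outside $\bigcup_{i<j}Z_i$. Let $\hat f$ be smooth and supported in a closed ball $B\subset Z_j$. Such functions span a dense subspace of the functions with spectrum in $Z_j$, so it suffices to prove that $f\in\mathcal S$.

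Since $Z_j$ is open, it contains a closed ball $B'$ with $\min_{B'}|\xi|>\max_B|\xi|$. Given a finite set $X$, choose smooth functions $\phi_k$, $k\in X$, supported in $B'$, such that
$$\int\phi_k(\xi)e^{il\cdot\xi}d\xi=\delta_{kl},\qquad k,l\in X .$$
For $t\ge1$, put
$$\Phi_t(\xi)=\hat f(\xi)e^{t|\xi|^2}-\sum_{k\in X}\phi_k(\xi)\int\hat f(u)e^{t|u|^2+ik\cdot u}du,$$
$$\hat g_t(\xi)=e^{-t|\xi|^2}\sum_{k\in\mathbb Z^s}\Phi_t(\xi-2\pi k).$$
The periodic sum is smooth, and its Fourier coefficients vanish on $X$. Hence $g_t$ is an absolutely convergent sum of Gaussians of width $2\sqrt t$ centered in $\mathbb Z^s\setminus X$.

As $t\to\infty$, the term $k=0$ in $\hat g_t$ tends to $\hat f$ in $L^2$, by the choice of $B'$. For $k\neq0$, the function $|\xi+2\pi k|^2-|\xi|^2$ has constant sign on each of $B$ and $B'$, and is bounded away from zero there. Moreover, $|\Phi_t(\xi)|\le Ce^{t|\xi|^2}$ with $C$ independent of $t$. The pieces with positive sign therefore have a sum that tends to zero in $L^2$. The finitely many pieces with negative sign are supported in zones of smaller index, up to a null set.

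Thus $g_t=f+u_t+o(1)$ with $u_t\in\mathcal S$. Take $t$ large, truncate the series for $g_t$, and subtract an approximation of $u_t$ that avoids $X$ and the centers already used. This shows that $f\in\mathcal S$. By induction, $\mathcal S=L^2(\mathbb R^s)$.

Finally, let $(f_n)$ be dense in $L^2(\mathbb R^s)$. Choose networks $g_n$ successively, with pairwise disjoint sets of lattice centers, such that $\|f_n-g_n\|_2<1/n$. Give each lattice point the width with which it was used, or width 1 if it was never used. The span of the resulting system contains the dense sequence $(g_n)$. □

## References

[1] M. J. Ablowitz, D. Bar Yaacov and A. S. Fokas, *On the inverse scattering transform for the Kadomtsev–Petviashvili equation*, Stud. Appl. Math. **69** (1983), 135–143.

[2] A. Aldroubi, K. Gröchenig, L. Huang, P. Jaming, I. Krishtal and J. L. Romero, *Sampling the flow of a bandlimited function*, arXiv:2004.14032.

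[3] S. Angenent, *The zero set of a solution of a parabolic equation*, J. Reine Angew. Math. **390** (1988), 79–96.

[4] S. N. Chiu, L. Ling and M. McCourt, *On variable and random shape Gaussian interpolations*, Appl. Math. Comput. **377** (2020).

[5] D. Darrow, *Sharp Gaussian approximation on the line*, arXiv:2612.31705.

[6] T. Erdélyi, *Bernstein-type inequalities for linear combinations of shifted Gaussians*, Bull. London Math. Soc. **38** (2006), 124–138.

[7] T. Hangelbroek and A. Ron, *Nonlinear approximation using Gaussian kernels*, J. Funct. Anal. **259** (2010), 203–219.

[8] G. Freud, *Direct and converse theorems in the theory of weighted polynomial approximation*, Math. Z. **126** (1972), 123–134.

[9] A. T. Kalai, A. Moitra and G. Valiant, *Efficiently learning mixtures of two Gaussians*, Proc. 42nd ACM Symposium on Theory of Computing (2010), 553–562.

[10] H. N. Mhaskar, *When is approximation by Gaussian networks necessarily a linear process?*, Neural Networks **17** (2004), 989–1001.

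[11] H. N. Mhaskar, *A Markov–Bernstein inequality for Gaussian networks*, in "Trends and Applications in Constructive Approximation", Birkhäuser, 2005, 165–180.

[12] J. Moser, *On Harnack's theorem for elliptic differential equations*, Comm. Pure Appl. Math. **14** (1961), 577–591.

[13] F. L. Nazarov, *Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type*, St. Petersburg Math. J. **5** (1994), 663–717.

[14] M. Nielsen, *Failure of isotropic Bernstein inequalities for Gaussian and rational kernels*, arXiv:2612.06542.
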